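\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Test}{\textup{HP-TestOut}}
\newcommand{\Any}{\textup{FindAny-C}}
\newcommand{\Stars}{\textup{Stars}}
\newcommand{\Light}{\textup{FindLight}}
\newcommand{\Search}{\textup{Search}}
\newcommand{\Close}{\textup{Close}}
\newcommand{\Partition}{\textup{Partition}}

\begin{document}

\title{Construction of an MST with $O(n\log n)$ messages and of a spanning tree with $O(n\sqrt{\log n})$ messages in a synchronous $KT_1$ network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a synchronous CONGEST network of arbitrary topology whose $n$ nodes have ID's of $O(\log n)$ bits and start in the same round. Each node knows $n$, its own ID, its neighbors' ID's and the weights of its incident edges. King, Kutten and Thorup (PODC 2015) showed that such a network can build a minimum spanning forest (MST) with $O(n\log^2 n/\log\log n)$ messages and a spanning forest (ST) with $O(n\log n)$ messages. We improve both bounds. We give Monte Carlo algorithms which, w.h.p., build an MST with $O(n\log n)$ time and messages, and an ST with $O(n\sqrt{\log n})$ time and messages. They use only private coins, but need more local memory than the earlier algorithms. The savings come from sampling nodes rather than edges, so that most nodes are silent during most of a search for an outgoing edge.

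We also show that a synchronous network can repair its MST after an edge deletion, w.h.p., with $O(n\sqrt{\log n})$ expected time and messages and with no auxiliary information stored between updates. The earlier bound, which also holds for asynchronous networks, was $O(n\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

Once a network with $n$ nodes and $m$ edges has a spanning tree, it can broadcast, aggregate values and elect a leader with $O(n)$ messages. This paper is about the number of messages needed to obtain a spanning forest (ST) or a minimum spanning forest (MST) in the first place.

The algorithm of Gallager, Humblet and Spira \cite{GHS} builds an MST with $O(m+n\log n)$ messages. The term $m$ is necessary if nodes do not know their neighbors' ID's \cite{KPPRT}. In the $KT_1$ model, where they do, it is still necessary for algorithms which only compare ID's \cite{AGPV}. King, Kutten and Thorup \cite{KKT} removed it by hashing the ID's. Their main theorem gives $O(n\log^2 n/\log\log n)$ time and messages for MST and $O(n\log n)$ for ST. To our knowledge, these have remained the best message bounds in terms of $n$ for polynomial-time algorithms on general networks.

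Both algorithms of \cite{KKT} run $\Theta(\log n)$ phases of Bor\r{u}vka's algorithm. In each phase, every node takes part in every step of a search for an edge leaving its tree. The search has $O(\log n/\log\log n)$ steps for MST and $O(1)$ steps for ST. We reduce the average number of messages per node and phase to $O(1)$ for MST and to $O(1/\sqrt{\log n})$ for ST.

\medskip

The model is that of \cite{KKT}. The network is a simple undirected graph $G$, not necessarily connected. Nodes have distinct ID's from a known range of size $n^{O(1)}$, and edges have weights in $\{1,\dots,u\}$ for an arbitrary $u$. Initially a node knows its ID, its neighbors' ID's, the weights of its incident edges, and $n$; an upper bound on $n$ within a constant factor is enough. In each round a node may send a message of $O(\log(n+u))$ bits over each incident edge. Coins are private. At the end, each node must know which of its edges are in the forest. ``W.h.p.''\ means with probability at least $1-n^{-c}$, where the constant $c$ may be chosen freely. We prove:

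\begin{theorem}\label{t:build}
In a synchronous $KT_1$ network with polynomially bounded ID's, in which all nodes know $n$ and start in the same round, there are randomized algorithms which w.h.p.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item construct the MST using $O(n\log n)$ time and messages;
\item construct an ST using $O(n\sqrt{\log n})$ time and messages.
\end{enumerate}
\end{theorem}

Part (a) is the bound of \cite{GHS} with the term $m$ deleted. Part (b) shows that a spanning tree, and hence a leader of a connected network, can be obtained with $o(n\log n)$ messages whatever the topology.

\begin{theorem}\label{t:repair}
Suppose a synchronous $KT_1$ network with polynomially bounded ID's and known $n$ maintains its MST, and one tree edge is deleted or increases in weight. Then the MST can be repaired w.h.p.\ using $O(n\sqrt{\log n})$ expected time and messages. The repair is started by the two endpoints of the edge, and it is impromptu: only the marks on the tree edges are kept between updates.
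\end{theorem}

The last question in \cite{KKT} asks whether order $n\log n/\log\log n$ messages are required to find the lightest replacement edge. Theorem \ref{t:repair} says that they are not in a synchronous network. It says nothing about asynchronous networks, where the repair algorithm of \cite{KKT} also works.

There are two further differences from \cite{KKT}. In Theorem \ref{t:build} the message bounds, like correctness, hold w.h.p.\ rather than always. We also do not keep the bound of $O(\log(n+u))$ bits of working memory: a node may store $O(\log n)$ bits per incident edge, and $O(\log n)$ hash functions.

\medskip

The algorithms first group the nodes into $O(n/K)$ stars, using $O(nK)$ messages. A fragment $X$ made of $h$ stars is connected by a backbone of $O(h)$ nodes, from which it can reach any chosen subset of its members without disturbing the others. Two new procedures exploit this.
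\begin{itemize}
\item $\Light$ finds the lightest edge leaving $X$ with $O(|X|+h\log n)$ expected messages. It works through a sequence of random induced subgraphs of doubling size, and needs $O(1)$ expected steps in each. Taking $K\approx\log n$ gives the MST bound.
\item $\Search$ looks for a leaving edge within a random $1/K$ fraction of the nodes. If it sees none, it tries to find \emph{all} the leaving edges, at about $K$ messages per member. When this succeeds, $X$ drops out of all later phases. A node thus pays about $(\log n)/K+K$ in total, and taking $K\approx\sqrt{\log n}$ gives the ST bound.
\end{itemize}

\noindent{\bf Other previous work}

\noindent{\it Similar techniques:}
We use two primitives of \cite{KKT}. They rest on the cancellation of internal edges, as in \cite{AGM,KKM}. Attaching a node to a sampled center while keeping its lighter edges is the first step of the Baswana--Sen spanner \cite{BS}. Sampled centers are used in the $KT_1$ model in \cite{GK,GP,MK18}. Coloring the nodes by a hash function and sampling edges for each pair of colors is due to Chitnis et al.\ \cite{Chitnis}, who use it to find matchings and vertex covers in streams. Using the solution on a sample to discard heavy edges is familiar from \cite{KargerKT}. Izumi, Kitamura and Masuzawa \cite{IKM} ``close'' a cluster by recovering all its outgoing edges, and we adopt their term. Their recovery of $f$ edges takes $\tilde O(f)$ messages per node, while ours handles $K^2$ edges with $O(K)$ messages per node, given the backbone. Merging by coin flips is the random mate technique \cite{MR}. Flooding from a few random candidates is used for leader election in \cite{KPPRT}.

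\medskip

\noindent{\it MST and ST construction:}
Work after \cite{KKT} has mostly concerned time and asynchrony. Mashreghi and King \cite{MK17} reduced the time for ST to $O(n)$. The algorithms of \cite{GK,GP,IKM} are much faster than ours on networks of small diameter, at the price of polynomially more messages. An asynchronous algorithm with $O(n^{3/2}\log^{3/2}n)$ messages appears in \cite{MK18}. If exponentially many rounds are allowed, the whole graph can be sent along a spanning tree by encoding it in waiting times, so that an MST costs little more than an ST (see \cite[Appendix A]{Robinson}). We use no such encoding.

\medskip

\noindent{\bf Definitions and Organization}

\noindent{\it Definitions:}
As in \cite{KKT}, the \emph{number} of an edge is the ordered pair of its endpoints' ID's, smaller first, read as an integer. We append it to the weight, so weights are distinct and identify their edges. An edge \emph{leaves} a node set $A$ if it has exactly one endpoint in $A$. A \emph{broadcast-and-echo} sends one message down each edge of a rooted tree and one aggregated message back up. A \emph{probe} is a question sent over an edge, together with its answer. We write $\lg$ for $\log_2$ and assume that $n$ is sufficiently large.

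For constant $k$, a $k$-wise independent hash function from ID's to a range of size $2^b\le n^{O(1)}$ has a description of $O(\log n)$ bits. If $k\ge4$ is even and $Z$ is a sum of $k$-wise independent indicator variables, then by \cite{BR}, for all $\lambda>0$,
\begin{equation}\label{eq:tail}
\Pr[\,|Z-\E Z|\ge\lambda\,]\le 8\left(\frac{k\,\E Z+k^2}{\lambda^2}\right)^{k/2}.
\end{equation}

\noindent{\it Organization:}
Section \ref{s:stars} sets up the stars and backbones. Section \ref{s:mst} describes $\Light$ and proves Theorem \ref{t:build}(a). Section \ref{s:st} describes $\Search$ and proves Theorem \ref{t:build}(b) and then Theorem \ref{t:repair}.

\section{Stars and backbones}\label{s:stars}

\subsection{Testing a subset of a tree}

The following is from \cite[Sections 2.2 and 4.1]{KKT}, where $A$ is the whole tree. We include a proof to show that the other nodes need only relay messages.

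\begin{lemma}\label{l:kkt}
Let $A$ be a subset of the nodes of a rooted tree, and let $Q$ be a set of edges of $G$ such that each node of $A$ knows which of its edges are in $Q$. Each of the following takes $O(1)$ broadcast-and-echoes with messages of $O(\log n)$ bits.
\begin{itemize}[noitemsep]
\item $\Test(A,Q)$ decides w.h.p.\ whether an edge of $Q$ leaves $A$.
\item $\Any(A,Q)$ returns either such an edge or $\emptyset$. If there is such an edge, it returns one with probability at least $1/16$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify edges with their numbers, and let $B$ be the set of edges of $Q$ leaving $A$. Suppose each node of $A$ contributes a term for each of its edges in $Q$, depending only on that edge, and the echo adds the terms in characteristic 2. Then only the terms of $B$ remain.

For $\Test$, the term of $e$ is $\alpha^e$, for a random $\alpha\in GF(2^b)$ with $b=O(\log n)$. If $B\neq\emptyset$, the sum is a nonzero polynomial in $\alpha$ of degree $n^{O(1)}$. It vanishes with probability at most $n^{O(1)}/2^b$.

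For $\Any$, broadcast a pairwise independent hash function $\phi$ into $[0,2^\ell)$, where $\ell=\lceil2\lg n\rceil$. One echo gives the parity of $|\{e\in B:\phi(e)<2^i\}|$ for every $i\le\ell$. For the least $i$ with odd parity, a second echo gives the XOR of this set. A third checks that exactly one node of $A$ has an edge of $Q$ with that number. If $B\ne\emptyset$, some $i$ has $x=|B|2^{i-\ell}\in(1/4,1/2]$. With probability at least $x(1-x)>1/16$, exactly one edge of $B$ hashes below this $2^i$, and then it is returned.
\end{proof}

Our algorithms call $\Test$ polynomially many times. We therefore analyze them as if it never errs; by a union bound, the real execution agrees with this ideal one w.h.p.

\subsection{Forming the stars}

Every edge starts out \emph{live}. A node \emph{exposes} an edge by telling the other endpoint so, after which the edge is no longer live. Ordinary probes do not expose edges. The exposed edges will form a sparse graph, to be dealt with at the end.

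Let $K$ be a power of two with $2\le K=O(\log n)$. Initially all nodes are \emph{pending}.

\medskip
\noindent{\bf Stars$(K)$} \{\emph{executed by all nodes}\}
\begin{enumerate}[noitemsep]
\item For $r=0,1,\dots$, as long as $4^r<K$:
\begin{enumerate}[noitemsep]
\item Each pending node sends a request over each of its $2^rK$ lightest edges (over all its edges, if it has fewer). These edges are exposed. If the node has no other edges, it stops being pending and joins no star.
\item Each node flips a fresh coin, which succeeds with probability $2/(2^rK)$. It accepts all the requests it has just received if the coin succeeds or if there are at least $K^2$ of them. Otherwise it rejects them all.
\item Each pending node with an accepted request picks one accepting neighbor $y$, joins \emph{the star of $y$}, and stops being pending.
\end{enumerate}
\item Each node $v$ that is still pending joins the star of $v$.
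\end{enumerate}

A node that has joined a star is a \emph{member} of it. Note that $y$ need not be a member of the star of $y$.

\begin{lemma}\label{l:stars}
$\Stars(K)$ takes $O(\log K)$ rounds, and the following hold.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Each endpoint of a live edge is a member of exactly one star. If $v\ne y$ is a member of the star of $y$, then $\{v,y\}$ is exposed and is lighter than every live edge at $v$.
\item W.h.p., $O(nK)$ messages are sent and at most $11n/K$ stars are nonempty.
\end{enumerate}
\end{lemma}

\begin{proof}
The time bound and (a) are immediate. For (b), we show by induction that w.h.p.\ at most $n/4^r$ nodes are pending after $r$ iterations. Fix the history before iteration $r$, which determines the requests. A pending node remains pending only if $2^rK$ coins all fail, which has probability at most $e^{-2}$. The coin of a node with at least $K^2$ requests has no effect, and any other coin affects fewer than $K^2$ nodes. For more than $n/4^{r+1}$ nodes to remain, their number must exceed its mean by at least $(1/4-e^{-2})n/4^r\ge n/(10K)$. By McDiarmid's bounded differences inequality, this has probability at most $\exp(-n/(50K^6))$.

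Hence there are at most $\sum_r(n/4^r)2^rK\le 2nK$ requests. At most $2n/K$ nodes ever receive $K^2$ of them. The expected number of successful coins is at most $4n/K$, so by a Chernoff bound there are at most $8n/K$ w.h.p. At most $n/K$ nodes are pending in Step 2.
\end{proof}

From now on we assume that the bounds in (b) hold.

\subsection{Fragments and passes}

If the star of $y$ is nonempty, $y$ simulates an extra node, the \emph{hub} of the star. The hub has a link to each member and knows their ID's. An edge of $G$ carries at most two such links.

A \emph{fragment} is a set of stars, together with live edges, called \emph{tree edges}, which join these stars into a tree. We write $X$ both for a fragment and for its set of members, and $h(X)$ for its number of hubs. One hub is the \emph{leader}, and the ID of the node simulating it is the \emph{name} of $X$. Initially every nonempty star is a fragment.

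The \emph{backbone} of $X$ consists of the hubs, the tree edges, and the links from the endpoints of the tree edges to their hubs. It is a tree with fewer than $3h(X)$ nodes. Let $A\subseteq X$, and suppose each hub knows which of its members are in $A$. A \emph{pass over $A$} is a broadcast-and-echo from the leader on the backbone extended by the links to $A$. It takes
\[
O(h(X)+|A|)\ \text{messages}\qquad\text{and}\qquad O(h(X))\ \text{time}.
\]
The set $A$ may be defined by a hash function carried in the broadcast, since a hub can evaluate it on its members' ID's. Calls to $\Test(A,Q)$ and $\Any(A,Q)$ are always implemented by $O(1)$ passes over $A$.

A probe of a live edge can find out the fragment of the far endpoint, and whether that endpoint is in $A$, with $O(1)$ time and messages. The far endpoint asks its hub, once for all the probes it receives in a round. In our procedures each edge carries $O(1)$ messages per round even when all fragments work at once, so they run in $G$ with constant slowdown.

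We charge a \emph{cost} of $h(X)+|A|$ for a pass over $A$, and 1 for each probe, exposure or other single message. The messages and time used by a fragment are at most proportional to its cost. The leader can keep count of the cost through the echoes.

\medskip

Fragments grow in \emph{phases} of a fixed length known to all nodes. In a \emph{coin phase}, each leader declares its fragment \emph{heads} or \emph{tails} and informs the hubs. Each tails fragment then runs a procedure which may return a live edge leaving it. Finally, if this edge leads to a heads fragment, it becomes a tree edge, and we say that the tails fragment \emph{hooks}. No cycle is formed. The leader of a heads fragment leads the enlarged fragment, and uses the new backbone to count its hubs and members and to announce its name. Apart from the procedure run by the tails fragments, a coin phase takes $O(n/K)$ time and messages in total.

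\section{MST Build}\label{s:mst}

\subsection{Find the lightest edge leaving a fragment}

Let $X$ be a fragment, let $h=h(X)$, and let $A\subseteq X$ be known to the hubs. To build an MST we need only $A=X$; proper subsets are used for repair.

Let $J=\lceil\lg n\rceil$. The leader independently picks 8-wise independent hash functions $f_1,\dots,f_J$ from ID's to $\{0,1\}$. For $0\le j\le J$ let
\[
S_j=\{v: f_1(v)=\dots=f_j(v)=1\},\qquad A_j=A\cap S_j,
\]
so that $S_0$ contains all nodes. Let $Q_j$ be the set of live edges with both endpoints in $S_j$. Let $B_j$ be the set of edges of $Q_j$ leaving $A$, or equivalently, leaving $A_j$. Then $B_J\subseteq\dots\subseteq B_0$, and we want the lightest edge of $B_0$.

\medskip
\noindent{\bf FindLight$(X,A)$} \{\emph{finds the lightest live edge leaving $A$}\}
\begin{enumerate}[noitemsep]
\item For $j=0,\dots,J$, a pass over $A_j$ counts $A_j$ and, if $j\ge1$, delivers $f_j$. \{\emph{Now each node of $A_j$ knows $f_1,\dots,f_j$, and hence its edges in $Q_j$.}\}
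\item $\tau\leftarrow\infty$.
\item For each \emph{level} $j=J,J-1,\dots,0$, repeat:
\begin{enumerate}[noitemsep]
\item Let $Q$ be the set of edges of $Q_j$ lighter than $\tau$. If $\Test(A_j,Q)$ is negative, the level ends.
\item Run $\Any(A_j,Q)$. If it returns $\emptyset$, go back to (a). Otherwise let $\{a,z\}$ be the returned edge, with $a\in A_j$.
\item Node $a$ probes its $|A_j|$ lightest edges in $Q_j$ (all of them, if it has fewer), and reports the lightest one that leaves $A$.
\item A pass over $A_j$ announces $z$ and finds the lightest edge of $Q_j$ between $A_j$ and $z$.
\item Set $\tau$ to the smaller of the weights found in (c) and (d).
\end{enumerate}
\item Return the edge of weight $\tau$, or $\emptyset$ if $\tau=\infty$.
\end{enumerate}

\noindent{\bf Proof of correctness}

\begin{lemma}\label{l:light}
$\Light(X,A)$ returns the lightest live edge leaving $A$, or $\emptyset$ if there is none. Its expected cost is $O(|A|+h\log n)$ and its expected time is $O(h\log n)$.
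\end{lemma}

\begin{proof}
Let $\tau_j$ be the least weight in $B_j$, or $\infty$ if $B_j$ is empty. During level $j$, $\tau$ is either $\infty$ or the weight of an edge of $B_j$. So the level ends with $\tau=\tau_j$, and the output is correct.

Fewer than $|A_j|$ of the edges of $Q_j$ at $a$ stay inside $A$. Hence Step 3(c) finds the lightest edge of $B_j$ at $a$. Step 3(d) does the same for $z$. After Step 3(e), no edge of $B_j$ at $a$ or $z$ is lighter than $\tau$. Therefore \emph{the edges returned by $\Any$ during one level form a matching.}

One iteration at level $j$ has cost $O(h+|A_j|)$ and time $O(h)$. Each iteration except the last returns an edge with probability at least $1/16$. So if $f_1,\dots,f_J$ are fixed and the matching can have at most $s$ edges, the level takes at most $16s+1$ iterations in expectation.

At level $J$ we can take $s=|A_J|$. By pairwise independence, $\E|A_J|\le1$ and $\E|A_J|^2\le2$. So this level has expected cost and time $O(h)$.

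Now let $j<J$ and fix $f_1,\dots,f_j$. This fixes $A_j$ and $B_j$. Let $e_1,e_2,\dots$ be the greedy matching of $B_j$, built in order of increasing weight. Let $Y$ be the number of its edges that are lighter than $\tau_{j+1}$. These $Y$ edges form a maximal matching among the edges of $B_j$ lighter than $\tau_{j+1}$. Level $j$ starts with $\tau=\tau_{j+1}$, so we can take $s=2Y$.

If $Y\ge t$, then none of $e_1,\dots,e_t$ is in $B_{j+1}$. These edges are disjoint and $f_{j+1}$ is 8-wise independent. Hence the events $e_i\in B_{j+1}$ are 4-wise independent, each with probability $1/4$. By (\ref{eq:tail}) with $k=4$ and $\lambda=t/4$, we get $\Pr[Y\ge t]=O(1/t^2)$. Thus $\E Y=O(1)$, for every choice of $f_1,\dots,f_j$.

It follows that level $j$ has expected time $O(h)$ and expected cost $O(h+\E|A_j|)=O(h+|A|/2^j)$. The same bounds hold for the $j$th pass of Step 1. Summing over $j$ proves the lemma.
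\end{proof}

Let $\Light$-C be the version in which the leader gives up, returning $\emptyset$, once the cost or the time exceeds four times the bound on its expectation. A single step costs $O(h+|A|)$ and takes $O(h)$ time, so the bounds of Lemma \ref{l:light} hold for $\Light$-C in the worst case. By Markov's inequality, it gives up with probability at most $1/2$.

\subsection{Building an MST}

We use the following form of the result of \cite{GHS}. If all nodes start together, the MST of a graph with $m'$ edges of distinct weights is found deterministically with $O(m'+n\log n)$ messages in $O(n\log n)$ time.

\medskip
\noindent{\bf Build MST}
\begin{enumerate}[noitemsep]
\item Run $\Stars(K)$, where $K$ is the least power of two with $K\ge\lg n$.
\item Run $\Theta(\log n)$ coin phases with fair independent coins. In each, every tails fragment $X$ runs $\Light$-C$(X,X)$.
\item Run the algorithm of \cite{GHS} on the graph $H$ of all exposed edges and all tree edges.
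\end{enumerate}

The edges of the stars need not belong to the MST. The next lemma shows that it is nevertheless safe to contract them in Step 2. Let $\overline G$ be the multigraph whose vertices are the nonempty stars and whose edges are the live edges.

\begin{lemma}\label{l:contract}
Every edge of the MST of $G$ is exposed or belongs to the MST of $\overline G$.
\end{lemma}

\begin{proof}
Let $e$ be a live edge outside the MST of $\overline G$. Then $e$ is the heaviest edge on a cycle of $\overline G$, possibly a loop. Suppose this cycle enters the star of $y$ at a member $a$ and exits at a member $b$. Join $a$ to $b$ in $G$ by the walk $a,y,b$, omitting any step from a node to itself. By Lemma \ref{l:stars}(a), $\{a,y\}$ is lighter than the cycle's edge at $a$, and $\{b,y\}$ is lighter than its edge at $b$. So both are lighter than $e$. Doing this in every star on the cycle gives a walk in $G$ between the endpoints of $e$ which uses only edges lighter than $e$. Hence $e$ is not in the MST of $G$.
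\end{proof}

\begin{proof}[Proof of Theorem \ref{t:build}(a)]
Consider a fragment which has a leaving live edge. With probability at least $1/8$, it is tails, $\Light$-C does not give up, and the fragment across its lightest leaving edge is heads. It then hooks. So in each phase the expected number of such fragments is multiplied by at most $7/8$, and w.h.p.\ none remains after Step 2.

Each tree edge was the lightest live edge leaving some set of stars. The tree edges therefore form exactly the MST of $\overline G$. By Lemma \ref{l:contract}, $H$ contains the MST of $G$, and Step 3 finds it.

Step 1 sends $O(n\log n)$ messages. A phase sends
\[
\sum_X O(|X|+h(X)\log n)=O(n+(n/K)\log n)=O(n)
\]
messages and can be given length $O((n/K)\log n)=O(n)$. Finally, $H$ has $O(n\log n)$ edges, so Step 3 takes $O(n\log n)$ time and messages.
\end{proof}

\section{Unweighted edges}\label{s:st}

In this section $K$ is the least power of two with $K^2\ge\lg n$, so $K^2=\Theta(\log n)$. If the graph has no weights, $\Stars(K)$ uses the edge numbers. The \emph{mass} of a fragment is
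\[
\mu(X)=|X|+K\,h(X).
\]
The masses of all fragments sum to at most $12n$. A pass over $O(\mu(X)/K)$ members costs $O(\mu(X)/K)$, and we can afford a constant number of such passes in each phase.

\subsection{Find a leaving edge or close the fragment}

Fix a fragment $X$ with $h=h(X)$ and $\mu=\mu(X)$, and let $B$ be the set of live edges leaving $X$. We assume that each hub knows the number of live edges at each of its members. While $X$ runs the procedures below, it ignores exposures made by other fragments.

A \emph{coloring} is a hash function from ID's to $\{1,\dots,K\}$; in this subsection colorings are 4-wise independent. A \emph{cell} is a set $\gamma$ of one or two colors. There are at most $K^2$ cells, and each color lies in $K$ of them. Let $Q_\gamma$ be the set of live edges whose endpoints' colors form exactly the set $\gamma$. Let $X_\gamma$ be the set of members of $X$ with a color in $\gamma$. The sets $Q_\gamma$ partition the live edges, and an edge of $Q_\gamma$ leaves $X_\gamma$ if and only if it leaves $X$.

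\medskip
\noindent{\bf Close$(X)$} \{\emph{exposes all edges of $B$}\}

\noindent Pick a fresh coloring. For each cell $\gamma$ in turn, while $\Test(X_\gamma,Q_\gamma)$ is positive, run $\Any(X_\gamma,Q_\gamma)$. Whenever this returns an edge $\{a,z\}$, with $a\in X$:
\begin{enumerate}[noitemsep]
\item A pass over $X_\gamma$ announces $a$ and $z$.
\item Each node of $X_\gamma$ with an edge of $Q_\gamma$ to $z$ exposes that edge.
\item Each node of $X_\gamma$ with an edge of $Q_\gamma$ to $a$ sends ``inside'' over that edge. Then $a$ exposes all its edges in $Q_\gamma$ on which it did not receive ``inside''.
\end{enumerate}

\noindent Exposed edges drop out of $Q_\gamma$ at once. Only edges of $B$ are exposed. The constant $C_1$ below is fixed in Lemma \ref{l:close}.

\medskip
\noindent{\bf Search$(X)$} \{\emph{returns an edge of $B$, ``closed'', or $\emptyset$}\}
\begin{enumerate}[noitemsep]
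\item Using the backbone, find a member with the most live edges. If it has at least $2|X|$, it probes one of them chosen uniformly at random. In this case return that edge if it leaves $X$, and $\emptyset$ otherwise.
\item Repeat $L=2\lg K$ times: pick a fresh coloring and let $\gamma=\{1\}$. If $\Test(X_\gamma,Q_\gamma)$ is positive, return the result of $\Any(X_\gamma,Q_\gamma)$.
\item Run $\Close(X)$, giving up once its cost exceeds $C_1K\mu$. Return ``closed'' if it finishes, and $\emptyset$ otherwise.
\end{enumerate}

\noindent{\bf Proof of correctness}

\smallskip
Let $\rho$ be the probability that no edge of $B$ has both endpoints colored 1. We first show that if $\rho$ is large, then a few nodes cover all but a few edges of $B$.

\begin{lemma}\label{l:cover}
If $\rho>1/2$, there are a set $M\subseteq B$ of at most $6K^2$ edges and a set $W$ of at most $12K$ nodes such that every edge of $B$ is in $M$ or has an endpoint in $W$.
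\end{lemma}

\begin{proof}
Let $M$ be a maximal subset of $B$ in which every node has degree at most $K$. Let $W$ be the set of nodes of degree exactly $K$ in $M$. By maximality, every edge of $B\setminus M$ has an endpoint in $W$. Also $|W|\le2|M|/K$. It remains to bound $|M|$, and we may assume $M\ne\emptyset$.

Let $Z$ count the edges of $M$ with both endpoints colored 1, so $\E Z=|M|/K^2$. Two disjoint edges are counted independently. Each edge of $M$ meets fewer than $2K$ others, and two edges which meet are both counted with probability $1/K^3$. So $\mathrm{Var}\,Z\le3|M|/K^2$. By Chebyshev's inequality, $1/2<\rho\le\Pr[Z=0]\le3K^2/|M|$.
\end{proof}

\begin{lemma}\label{l:close}
If $\Close(X)$ finishes, all edges of $B$ are exposed. There is a constant $C_1$ such that, if $\rho>1/2$ and every member of $X$ has fewer than $2|X|$ live edges, then $\Close(X)$ costs at most $C_1K\mu$ with probability at least $1/2$.
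\end{lemma}

\begin{proof}
The first statement follows from the loop condition. For the second, by Markov's inequality it suffices to show that the expected cost is $O(K\mu)$. Take $M$ and $W$ from Lemma \ref{l:cover}; they do not depend on the coloring.

A node inside $X$ meets fewer than $2|X|$ edges of $B$, and a node outside meets at most $|X|$. So the exposures cost at most $|B|\le6K^2+24K|X|\le24K\mu$.

Apart from exposures, an iteration in cell $\gamma$ costs $O(\sigma_\gamma)$, where $\sigma_\gamma=h+|X_\gamma|$. Once $\{a,z\}$ has been handled, no edge of $Q_\gamma$ at $a$ or $z$ leaves $X$. Thus the edges returned in a cell form a matching, and their number is at most
\[
s_\gamma=\#\{\text{edges of $M$ in cell $\gamma$}\}+\#\{\text{nodes of $W$ with a color in $\gamma$}\}.
\]
Given the coloring, the cell takes at most $16s_\gamma+1$ iterations in expectation. So we must bound $\sum_\gamma\sigma_\gamma$ and $\E\sum_\gamma s_\gamma\sigma_\gamma$.

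The first sum is at most $K^2h+K|X|=K\mu$. The second has one term $\sigma_\gamma$ for each edge of $M$, and $K$ terms for each node of $W$. Condition on the colors of the two endpoints of that edge, or on the color of that node. This determines the cells concerned and fixes the color of at most one member of $X$. Every other member is still in $X_\gamma$ with probability at most $2/K$. Each term therefore has expectation at most $h+1+2|X|/K\le2\mu/K$, and
\[
\E\sum_\gamma s_\gamma\sigma_\gamma\le(|M|+K|W|)\cdot2\mu/K\le36K\mu.\qedhere
\]
\end{proof}

Part (c) of the next lemma says that any expected cost beyond $O(\mu/K)$ can be charged to the event that $X$ is closed.

\begin{lemma}\label{l:search}
$\Search(X)$ has the following properties, where $C_2$ is a constant.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Its cost and time are always $O(K\mu)$.
\item With probability at least $1/32$, it returns an edge of $B$ or ``closed''.
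\item Its expected cost is at most $C_2\,(\mu/K+K\mu\Pr[\text{it returns ``closed''}])$.
\end{enumerate}
\end{lemma}

\begin{proof}
Step 1 costs $O(h)=O(\mu/K)$. If it makes a probe, the edge leaves $X$ with probability at least $1/2$, and all three claims hold. So assume that every member has fewer than $2|X|$ live edges. Then each repetition in Step 2, and each iteration of $\Close$, costs $O(\mu)$. Since $L\le K$, (a) follows.

Given that it is reached, a repetition in Step 2 has expected cost $O(h+|X|/K)=O(\mu/K)$. The expected number of repetitions is $\Lambda=\sum_{i=0}^{L-1}\rho^i$, and Step 3 is reached with probability $\rho^L$. So the expected cost is
\begin{equation}\label{eq:search}
O(\Lambda\mu/K+\rho^LK\mu).
\end{equation}

Suppose $\rho\le1/2$. Then $\Lambda\le2$ and $\rho^L\le1/K^2$, so (\ref{eq:search}) is $O(\mu/K)$. An edge is returned with probability at least $(1-\rho)/16\ge1/32$.

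Suppose $\rho>1/2$. By Lemma \ref{l:close}, ``closed'' is returned with probability at least $\rho^L/2$. An edge is returned with probability at least $(1-\rho^L)/16$, so (b) holds. The second term of (\ref{eq:search}) is within the bound in (c). So is the first if $\rho\le3/4$, because then $\Lambda\le4$. Finally, if $\rho>3/4$, then $\rho^L\ge(9/16)^{\lg K}\ge1/K$. Hence $\Lambda\mu/K\le\mu\le\rho^LK\mu$, and the first term is at most the second.
\end{proof}

\subsection{Building an ST}

Lemma \ref{l:search} bounds only an expectation. To get a bound which holds w.h.p., we treat the few very large fragments separately. Call $X$ \emph{small} if $\mu(X)\le n/K^6$, and \emph{large} otherwise. There are at most $12K^6$ large fragments.

When there are few fragments, we merge them without coins, in \emph{halving phases}. In such a phase, every fragment which has a leaving edge chooses one. View the choice as an arc between fragments, and call the arc \emph{rising} if it points to a larger name. A fragment keeps its arc if the arc is rising or if no rising arc enters the fragment. The kept arcs become tree edges.

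Out-degrees are at most one, so a cycle of kept arcs would be a directed cycle. Its fragment of largest name would be entered by a rising arc and would have kept an arc that is not rising, which is impossible. Hence the kept arcs form trees. In each tree, the one fragment with no kept arc supplies the leader. Every fragment which chose an edge either keeps its arc or is entered by a kept arc. So the number of fragments with a leaving edge at least halves. Once the edges are chosen, all this takes $O(1)$ broadcast-and-echoes on each old and new backbone.

\medskip
\noindent{\bf Partition} \{\emph{ends with no live edge leaving any fragment}\}
\begin{enumerate}[noitemsep]
\item Run $\Stars(K)$. Each member tells its hub how many live edges it has.
\item Run $\Theta(\log n)$ coin phases. Large fragments are always heads, and small ones flip fair independent coins. Each tails fragment runs $\Search$. A fragment for which ``closed'' is returned takes no further part in $\Partition$. Exposures take effect for other fragments at the end of the phase. Each member whose number of live edges has changed then tells its hub.
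\item Run $\lceil\lg(12K^6)\rceil+1$ halving phases. In each, a large fragment $X$ chooses a leaving live edge as follows, where $k$ is a sufficiently large even constant.
\begin{enumerate}[noitemsep]
\item Pick a $k$-wise independent coloring. Use $\Test(X,Q)$, with $Q$ a union of sets $Q_\gamma$, to binary search for a cell $\gamma$ containing a leaving edge. If there is none, choose nothing.
\item Run batches of $1,2,4,\dots,O(\log n)$ independent copies of $\Any(X_\gamma,Q_\gamma)$, stopping after the first batch in which an edge is found. The copies in a batch are pipelined.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{l:partition}
$\Partition$ takes $O(nK)$ time. W.h.p., it sends $O(nK)$ messages, and at the end every live edge has both endpoints in the same fragment.
\end{lemma}

\begin{proof}
Step 1 is covered by Lemma \ref{l:stars}.

\smallskip
\noindent{\it Claim 1:} W.h.p., after Step 2 every small fragment is closed.

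\smallskip
\noindent{\it Proof of Claim 1:} No live edge leads to a fragment closed in an earlier phase. The outcome of $\Search(X)$ is independent of the coins of the other fragments. So by Lemma \ref{l:search}(b), a small fragment that is not yet closed either closes or hooks with probability at least $\frac12\cdot\frac1{32}\cdot\frac12$. Large fragments stay large. Thus in each phase the expected number of small fragments that are not closed is multiplied by at most $127/128$.

\smallskip
\noindent{\it Claim 2:} Step 2 takes $O(nK)$ time and, w.h.p., $O(nK)$ messages.

\smallskip
\noindent{\it Proof of Claim 2:} By Lemma \ref{l:search}(a), $\Search$ takes $O(n/K^5)$ time on a small fragment. So a phase can be given length $O(n/K)$. The total time, and the number of messages spent on coins and hooking, are $O((n/K)\log n)=O(nK)$. Each exposure causes at most two reports to hubs. It remains to bound the cost of the calls to $\Search$.

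Order the calls by phase, and within a phase by name. Let the $i$th call have mass $\mu_i$ and cost $Z_i$, and let $I_i$ indicate that it returns ``closed''. In every execution
\[
\sum_i\mu_i=O(n\log n)=O(nK^2)\qquad\text{and}\qquad\sum_i\mu_iI_i\le12n,
\]
the latter because closed fragments are disjoint. Put
\[
D_i=Z_i-C_2(\mu_i/K+K\mu_iI_i).
\]
Condition on everything before the $i$th call, which determines $\mu_i$. By Lemma \ref{l:search}, $D_i$ has nonpositive mean and $|D_i|=O(K\mu_i)$. Only small fragments call $\Search$, so in every execution
\[
\sum_i(K\mu_i)^2\le K^2\cdot\frac n{K^6}\sum_i\mu_i=O(n^2/K^2).
\]
By the Azuma--Hoeffding inequality, $\Pr[\sum_iD_i>nK]\le\exp(-\Omega(K^4))=\exp(-\Omega(\log^2n))$. So w.h.p.
\[
\sum_iZ_i\le nK+\frac{C_2}K\sum_i\mu_i+C_2K\sum_i\mu_iI_i=O(nK).
\]

\noindent{\it Claim 3:} Step 3 takes $O(n)$ time. W.h.p., it sends $O(nK)$ messages and leaves no live edge between fragments.

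\smallskip
\noindent{\it Proof of Claim 3:} W.h.p.\ every execution of Step 3(b) finds an edge. By Claim 1, at most $12K^6$ fragments have a leaving live edge at the start, so none has one at the end.

There are $O(\log K)$ phases. In each, a fragment makes $O(\log K)$ tests and runs $O(\log\log n)=O(\log K)$ batches. A test or batch takes $O(n/K+\log n)$ time, so the total time is $O(n)$. The binary searches and the merging send $O(n\log^2K)=O(nK)$ messages.

Now consider Step 3(b). A large fragment has $\mu/K\ge n/K^7$. By (\ref{eq:tail}) with $\lambda=\mu/K$, w.h.p.\ every color has at most $2\mu/K$ members, in every coloring that is picked. Then a copy of $\Any$ costs $O(\mu/K)$. Let the $i$th execution of Step 3(b) have mass $\mu_i$, and let $R_i$ be the index of the first success in an unbounded sequence of copies. Fewer than $2R_i$ copies are run. So the total cost is $O(\sum_iR_i\mu_i/K)$.

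Given the past, $\Pr[R_i>t]\le(15/16)^t$, which implies $\E\,e^{R_i/32}\le e$. Let $\theta_i=\mu_i/(12n)\le1$. By Jensen's inequality, $\E\,e^{\theta_iR_i/32}\le e^{\theta_i}$ given the past. Hence
\[
\E\exp\Big(\sum_i\theta_i(R_i/32-1)\Big)\le1.
\]
The sum $\sum_i\theta_i$ is at most the number of phases. So by Markov's inequality, $\sum_i\theta_iR_i=O(\log n)$ w.h.p. The total cost is then $O((n/K)\log n)=O(nK)$.

\smallskip
The three claims prove the lemma.
\end{proof}

What is left is a sparse graph. Running \cite{GHS} on it could cost order $n\log n$ messages, so we first reduce the number of trees by flooding.

\begin{lemma}\label{l:sparse}
Let $H$ be a spanning subgraph of $G$ with $m'$ edges, each known to its endpoints. If all nodes start together, then w.h.p.\ a spanning forest of $H$ is built in $O(nK)$ time with $O(m'+nK)$ messages.
\end{lemma}

\begin{proof}
Run epochs $i=0,1,\dots,K$ of $n+1$ rounds each. At the start of epoch $i$, each node not yet reached becomes a source with probability $p_i=\min\{1,2^{iK}/n\}$. Note that $p_K=1$. The sources flood $H$. When any other node is first reached, it adopts one sender as its parent, tells it so, and forwards the flood. This takes $O(m'+n)$ messages in all. A component of $H$ is completely reached in the first epoch in which it has a source. It is then divided into one tree per source.

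Consider a component with $s$ nodes, and imagine that the coins for all epochs are flipped in advance. Let $i^*$ be the first $i$ with $p_i=1$ or $sp_i\ge C\ln n$, for a large constant $C$. W.h.p.\ the component has a source by epoch $i^*$. For all $i\le i^*$ we have $sp_i\le2^KC\ln n$. So by a Chernoff bound, w.h.p.\ every component is divided into $O(2^K\log n)=2^{O(K)}$ trees.

Now run $O(K)$ halving phases, with these trees in the role of both fragments and backbones. To choose an edge, a tree broadcasts its name. Each of its nodes probes its edges in $H$ one at a time until it finds one leaving the tree or runs out. As in \cite{GHS}, a node never again probes an edge that it has found to be internal. An echo selects one of the leaving edges. A phase takes $O(n)$ time, and $O(n)$ messages apart from the probes of internal edges. There are at most $2m'$ such probes over all phases.
\end{proof}

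\begin{proof}[Proof of Theorem \ref{t:build}(b)]
Run $\Partition$, and let $H$ consist of the exposed edges and the tree edges. Every exposure took a message, so w.h.p.\ $H$ has $O(nK)$ edges. By Lemma \ref{l:stars}(a), the members of a fragment are connected in $H$. By Lemma \ref{l:partition}, every edge of $G$ outside $H$ joins two members of one fragment. So $H$ has the same components as $G$. Apply Lemma \ref{l:sparse} to $H$. The total time and number of messages are $O(nK)=O(n\sqrt{\log n})$.
\end{proof}

\subsection{Repairing an MST}

A maintained MST does not come with a small backbone. However, $\Partition$ creates backbones cheaply enough for $\Light$ to be used.

\begin{proof}[Proof of Theorem \ref{t:repair}]
Unmark the updated edge $\{x,y\}$, and let $T_x$ and $T_y$ be the resulting trees. We need the lightest edge between them. Nodes $x$ and $y$ broadcast over their trees. Each node thereby learns its side and a common starting time, $n$ rounds after the update. No edge leaves $T_x\cup T_y$, so these nodes can run $\Partition$ by themselves.

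Afterwards, w.h.p., every edge between $T_x$ and $T_y$ is either exposed or has both endpoints in one fragment. The $O(nK)$ exposed edges are probed to see whether they join the two sides. Each member tells its hub its side. Each fragment $X$, closed or not, runs $\Light(X,X\cap T_x)$ and announces the result to its members. By Lemma \ref{l:light}, the expected total cost of these calls is
\[
\sum_XO(|X|+h(X)\log n)=O(n+(n/K)\log n)=O(nK).
\]
This also bounds the expected time until all of them finish. An echo on $T_x$, in which each member first waits for its fragment's result, gives $x$ the lightest edge between the sides. If there is one, $x$ has it marked. Each node erases its auxiliary data when its part is over.

To bound the cost when a w.h.p.\ event fails, all nodes stop after $n^3$ rounds. W.h.p.\ this limit is not reached: a call to $\Light$ finds at most $n$ edges per level, so w.h.p.\ it ends after $O(n\log n)$ iterations of $O(n)$ time each. At most $n^5$ messages can be sent before the limit. If the failure probability is set to at most $n^{-5}$, failures add $O(1)$ to the expected time and messages.
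\end{proof}

\section{Open problems and conclusions}

Cancellation of internal edges requires both endpoints of each sampled edge to speak. When the sample is an induced subgraph, only the sampled nodes must speak, and a small backbone can collect their answers. In synchronous $KT_1$ networks this saves a factor of $\log n/\log\log n$ over \cite{KKT} for MST construction, and a factor of $\sqrt{\log n}$ for ST construction.

We have proved no lower bounds. Can an ST of an arbitrary network be built with $O(n)$ messages in polynomial time? Our factor $\sqrt{\log n}$ arises twice. It balances forming the stars against using the backbones, and it balances closing a fragment against sampling it. Both would have to be improved. Can the bound of Theorem \ref{t:repair} be reached in an asynchronous network? Can the bounds of Theorem \ref{t:build} be reached with $O(\log(n+u))$ bits of working memory per node?

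\begin{thebibliography}{99}

\bibitem{AGM} K.~J. Ahn, S.~Guha and A.~McGregor. Analyzing graph structure via linear measurements. SODA 2012.

\bibitem{AGPV} B.~Awerbuch, O.~Goldreich, D.~Peleg and R.~Vainish. A trade-off between information and communication in broadcast protocols. \emph{J. ACM} 37(2), 1990.

\bibitem{BS} S.~Baswana and S.~Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. \emph{Random Structures \& Algorithms} 30(4), 2007.

\bibitem{BR} M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. FOCS 1994.

\bibitem{Chitnis} R.~Chitnis, G.~Cormode, H.~Esfandiari, M.~Hajiaghayi, A.~McGregor, M.~Monemizadeh and S.~Vorotnikova. Kernelization via sampling with applications to dynamic graph streams. arXiv:1505.01731, 2015.

\bibitem{GHS} R.~G. Gallager, P.~A. Humblet and P.~M. Spira. A distributed algorithm for minimum-weight spanning trees. \emph{ACM TOPLAS} 5(1), 1983.

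\bibitem{GK} M.~Ghaffari and F.~Kuhn. Distributed MST and broadcast with fewer messages, and faster gossiping. DISC 2018.

\bibitem{GP} R.~Gmyr and G.~Pandurangan. Time-message trade-offs in distributed algorithms. DISC 2018.

\bibitem{IKM} T.~Izumi, N.~Kitamura and T.~Masuzawa. Beating quadratic time--message trade-off in distributed minimum spanning tree construction. arXiv:2608.30299, 2026.

\bibitem{KKM} B.~M. Kapron, V.~King and B.~Mountjoy. Dynamic graph connectivity in polylogarithmic worst case time. SODA 2013.

\bibitem{KargerKT} D.~R. Karger, P.~N. Klein and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM} 42(2), 1995.

\bibitem{KKT} V.~King, S.~Kutten and M.~Thorup. Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication. PODC 2015; arXiv:1502.03320.

\bibitem{KPPRT} S.~Kutten, G.~Pandurangan, D.~Peleg, P.~Robinson and A.~Trehan. On the complexity of universal leader election. \emph{J. ACM} 62(1), 2015.

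\bibitem{MK17} A.~Mashreghi and V.~King. Time-communication trade-offs for minimum spanning tree construction. ICDCN 2017.

\bibitem{MK18} A.~Mashreghi and V.~King. Broadcast and minimum spanning tree with $o(m)$ messages in the asynchronous CONGEST model. DISC 2018; arXiv:1806.04328.

\bibitem{MR} G.~L. Miller and J.~H. Reif. Parallel tree contraction and its application. FOCS 1985.

\bibitem{Robinson} P.~Robinson. The local information cost of distributed graph spanners. arXiv:2003.09895, 2020.

\end{thebibliography}

\end{document}
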